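# The Price of Smoothed Maximum Likelihood in Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given i.i.d. samples from an unknown shift of a known density $f$, Gupta, Lee, Price and Valiant showed how to estimate the shift with minimax-optimal error. Could the smoothed maximum likelihood estimator (MLE) do as well, if its smoothing were tuned to $f$? We show that it cannot. Let $\epsilon_n^*$ be the minimax error from $n$ samples at failure probability $1/10$.

For all sufficiently large $n$ and $k$, we construct mixtures of at most $k$ log-concave densities on which the global smoothed MLE has error an arbitrarily large multiple of $\epsilon_n^*$. This holds for every unimodal smoothing kernel and every sample size up to $cn\log k$, for an absolute constant $c>0$. Conversely, on every such mixture, Gaussian smoothing at a suitable radius gives error $O(\epsilon_n^*)$ from $O(n\log(nk))$ samples. The worst-case sample overhead is therefore $\Theta(\log k)$ when $k\ge n$. Finally, multiplying a discretized model by random noise, instead of smoothing it, gives error $O(\epsilon_n^*)$ from $O(n)$ samples for every density.

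## 1 Introduction

In location estimation, we know a density $f$ on $\mathbb R$ and observe i.i.d. samples from $f^{(\mu)}(x)=f(x-\mu)$. We want to recover $\mu$ accurately with high probability. For a fixed regular $f$, the MLE is asymptotically optimal. At a finite sample size, a tall spike of negligible mass can ruin it, because the likelihood is then largest when some sample is placed on the spike.

The remedy proposed in [GLPV22] is *smoothing*: add Gaussian noise to the samples, convolve the model with the same noise, and then maximize the likelihood. This flattens the spikes, but it also discards information. Gupta, Lee, Price and Valiant [GLPV23] pointed out that nobody had managed to eliminate this loss separately for each $f$. They obtained minimax optimality by another route, maximizing the *integral* of the likelihood over a window.

Their error cannot be improved. One could still hope to attain it, or come within constant factors, by maximum likelihood with a well-chosen amount of smoothing. On the spiked Gaussian examples that motivate these works, a suitable radius does repair the MLE.

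In this work, we show that in general no radius does, and no other unimodal kernel does either. Our example works like a vernier caliper: the *leading* digits of $\mu$ can be read only from the *trailing* digits of the samples. We then add misleading spikes that are wider than the vernier's markings. Heavy smoothing erases the markings, and light smoothing leaves the spikes standing.

### 1.1 Our results and techniques

Let $\epsilon_n^*(f)$ be the infimum of those $\epsilon$ for which some $n$-sample estimator satisfies $\sup_\mu\Pr(|\hat\mu-\mu|>\epsilon)\le 1/10$. This is the benchmark attained, up to a factor arbitrarily close to 1, in [GLPV23, Theorem 1.1].

A *unimodal kernel* is a distribution whose CDF is convex to the left of some point and concave to its right. Examples are Gaussian, uniform and Cauchy kernels of any radius, mixtures of these with a common center, and the point mass, which gives the ordinary MLE.

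---
**Algorithm 1** The $K$-smoothed MLE

Input: density $f$, kernel $K$, samples $x_1,\dots,x_N$

1. Let $y_i=x_i+Z_i$, where the $Z_i\sim K$ are independent.
2. Let $g(y)=\int f(y-z)\,K(\mathrm dz)$ and $l_y(\theta)=\prod_i g(y_i-\theta)$.
3. Return a global maximizer of $l_y$, chosen by any rule that sees the samples only through $y$.
---

**A lower bound for every unimodal kernel.** Our main result allows the kernel to depend on $f$ and $N$, though not on the samples. It holds even if Step 3 returns a point with only half the supremum of the likelihood, so attainment of the maximum is not an issue.

**Theorem 1.1.** *There are absolute constants $c,k_0>0$ such that the following holds for all $n\ge100$, $k\ge k_0$ and $A\ge1$. There is a mixture $f$ of at most $k$ log-concave densities such that, for every unimodal kernel $K$ and every $N\le cn\log k$, Algorithm 1 on $N$ samples satisfies*
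$$\sup_\mu\Pr\big(|\hat\mu-\mu|>A\,\epsilon_n^*(f)\big)\ge 1/3 .$$

One component of $f$ is Laplace and the others are uniform. Their number does not depend on $n$ or $A$.

The main difficulty is to reach $\log k$. With $N=Mn$ samples, we can afford only $e^{O(M)}$ markings, and hence spikes worth only $e^{O(M)}$ in likelihood. We therefore make the vernier slightly noisy, so that a small misreading costs little likelihood. The spikes are spaced so that a small misreading reaches one, while the correct reading does not.

**A matching upper bound.** Gaussian smoothing succeeds after a logarithmic increase in the sample size.

**Theorem 1.2.** *There is an absolute constant $C$ such that the following holds. For every mixture $f$ of $k$ log-concave densities and every $n$, there is a radius $r>0$ such that, for all $\epsilon>\epsilon_n^*(f)$, $\delta\in(0,1/2)$ and $N\ge Cn\log(nk/\delta)$, Algorithm 1 with $K=\mathcal N(0,r^2)$ satisfies $\sup_\mu\Pr(|\hat\mu-\mu|>3\epsilon)\le\delta$.*

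For constant $\delta$ and $k\ge n$, the two theorems locate a transition at $N=\Theta(n\log k)$. Below it, the best smoothed MLE can be worse than the $n$-sample minimax estimator by any factor. Above it, the factor is constant. We do not know whether the $\log n$ term is necessary when $k$ is much smaller than $n$.

**Removing the overhead.** A different perturbation of the model avoids the logarithm. Algorithm 2 discretizes $f$, multiplies each cell by an independent random factor, and maximizes the resulting likelihood. We call this the *roughened MLE*.

**Theorem 1.3.** *There is an absolute constant $C$ such that, for every density $f$ and all $n$, $\epsilon>\epsilon_n^*(f)$, $\delta\in(0,1/2)$ and $N\ge Cn\log(1/\delta)$, Algorithm 2 satisfies $\sup_\mu\Pr(|\hat\mu-\mu|>3\epsilon)\le\delta$.*

## 2 Related work

Failures of the unsmoothed MLE are classical [LC90], and they motivate replacements such as $\rho$-estimators [BBS17]. The closest earlier example to ours is the spiked Gaussian of [GLPV22], from which we take the idea of a rarely sampled decoy. Smoothing repairs that example. To our knowledge, Theorem 1.1 is the first unbounded separation from the minimax error that holds for all smoothing radii at once.

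The guarantees in [GLPV22; GLP23] are stated in terms of the Fisher information of the smoothed density. Theorem 1.2 instead compares with the minimax error of the original density. Algorithm 1 is the version used in the experiments of [GLPV22]. The algorithms analyzed in those two papers find a root of the score or take a Newton step, and Theorem 1.1 makes no claim about such local variants.

More is known under shape constraints. For symmetric log-concave densities, the ordinary MLE attains Le Cam's two-point rate up to constants; see Wang and Gao [WG26], who also attain this rate without knowing $f$. For known unimodal densities, Compton and Valiant [CV25] attain it by a tournament, with a logarithmic sample overhead. They also show that for some symmetric densities no estimator comes close to that rate. Their lower bound separates the minimax error from the two-point rate, whereas ours separates the smoothed MLE from the minimax error.

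Our upper bounds treat the normalized likelihood as a posterior, following Pitman [Pit39] and [GLPV23]. Algorithm 2 adapts the perturb-and-MAP idea [PY11; HJ12]. Splitting a perturbation into gamma-distributed summands appears in [NMF21]. Here we must also handle the noise terms shared by different shifts.

## 3 Lower bound for the smoothed MLE

Section 3.1 defines the hard density and shows that $n$ samples locate it. Sections 3.2 and 3.3 treat heavy and light noise respectively. A single kernel may produce both kinds, so we split according to the noise actually drawn.

### 3.1 The hard density

Fix integers $n\ge100$, $M\ge1$ and $D\ge100$, and set
$$p=\frac{10}{n},\quad m=10M,\quad L=200m,\quad J=L^3,\quad s=2^{-C_0m},\quad q=\frac Js,\quad B=(MnJ)^2D .$$
Here $C_0$ is an absolute integer constant, large enough that
$$1/s>16000\,J^5m\,e^{5200L}.\tag{1}$$
Throughout this section $N\le Mn$, so $pN\le m$. The density is
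$$f=\beta b+pv+\frac pJ\,d,\qquad \beta=1-p-\frac pJ,$$
with the following three parts.

**Background.** Let $b(x)=e^{-|x|/B}/(2B)$.

**Vernier.** Define the comb
$$\Gamma=\bigcup_{i=0}^{q-1}\Big[\frac iq,\ \frac iq+\frac1{2qJ}\Big).$$
Draw independently $a$ uniform on $\{-J,\dots,J\}$, $W$ uniform on $\Gamma$, and an integer $\xi$ with $\Pr(\xi=i)\propto e^{-5|i|}$. Let $\phi\in\{0,\dots,J-1\}$ be $\max(a,0)+\xi$ reduced modulo $J$. Then $v$ is the density of
$$aD+\frac{\phi}{qJ}+W .$$
We call $[aD,aD+1)$ *cluster $a$*. For $z\in[0,1)$ we can write $v(aD+z)=\psi_a(z)/(2J+1)$, where $\psi_a$ has period $1/q$ and mean 1. Since $\max(a,0)$ is 1-Lipschitz,
$$\psi_{a'}\ge e^{-5|a-a'|}\,\psi_a .\tag{2}$$

**Decoy.** Cluster $a$ is *marked* if $L$ divides $a$. For each marked $a$ and each $0\le i\le J$, place a *spike*, uniform on the interval of radius $2s$ around $aD+i/J$. There are at most $J^2$ spikes, and $d$ is their average.

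In total, $f$ has at most $1+(2J+1)Jq+J^2=2^{O(M)}$ components, each Laplace or uniform.

**Lemma 3.1.** $\epsilon_n^*(f)\le1$.

*Proof.* Among the samples that have another sample within distance $(2J+1)D$, let $x$ be the smallest and $x'$ the largest. (If there are none, output anything.) Round $qJ(x'-x)$ to the nearest integer, and let $\hat a\in\{1,\dots,J\}$ be its residue modulo $J$. Output $x'-\hat aD$.

Except with probability $(10+3+25)/J$, no decoy is sampled, no background sample is within $(2J+1)D$ of another sample, and the vernier samples lie in distinct clusters. Except with probability $2e^{-4.9}<0.02$, some vernier sample has $a\le0$ and another has $a\ge1$. Since $\xi$ is independent of $a$, the two vernier samples with extreme cluster indices both have $\xi=0$, except with probability $4e^{-5}<0.03$. These failure probabilities sum to less than $1/10$.

Otherwise, $x$ has $\phi=0$, and $x'$ lies in a cluster $a'\ge1$ and has $\phi\equiv a'$. Each $qJW$ is a multiple of $J$ plus a number in $[0,1/2)$. Hence $\hat a=a'$, and the error is less than 1. $\square$

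### 3.2 Heavy noise erases the vernier

Translating $K$ does not change $l_y$, so assume its mode is 0. Khinchine's theorem [Fel71, Section V.9] says that such a $K$ is the law of $SV$, where $V\sim\mathrm{Unif}[0,1]$ is independent of a real random variable $S$. Write $Z_i=S_iV_i$ accordingly.

A vernier sample is *light* if $|S_i|\le s$, and *heavy* otherwise. Let $E$ be the event that some sample is light. Say that an estimator *succeeds* if $|\hat\mu-\mu|\le D/4$.

**Lemma 3.2.** *Every estimator that sees only $y_1,\dots,y_N$ satisfies*
$$\Pr_{\mu=0}(E^c\text{ and success})+\Pr_{\mu=D}(E^c\text{ and success})\le1.01 .$$

*Proof.* Condition on the part of $f$ that produced each sample, and on the $S_i$. The law of these variables does not depend on $\mu$, and the $y_i$ remain independent. Let $\tau_i$ be the total variation distance between the conditional laws of $y_i$ under $\mu=0$ and $\mu=D$. The two success regions are disjoint, so the conditional success probabilities sum to at most $1+\sum_i\tau_i$.

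For a background sample, $\tau_i\le D/B$. For a decoy sample, $\tau_i\le1$.

A draw from $v$ can be coupled to within distance $1/q$ of a draw from $aD+\mathrm{Unif}[0,1]$. After adding uniform noise of width $|S_i|>s$, these two laws are within total variation $1/(qs)=1/J$. Shifting the second law by $D$ changes it by at most $1/(2J+1)$. Thus $\tau_i\le3/J$ for a heavy sample.

Taking expectations on $E^c$ bounds the sum by $1+ND/B+m/J+3m/J\le1.01$. $\square$

### 3.3 Light noise preserves the decoy

**Lemma 3.3.** *For every $\mu$, Algorithm 1 satisfies $\Pr_\mu(E\text{ and success})\le0.1$.*

*Proof.* We bound the probability that $E$ holds and some point within $D/4$ of $\mu$ has at least half the supremum of the likelihood. This probability does not depend on $\mu$, so take $\mu=0$.

Let $\alpha=\Pr(|S|\le s)$, and let $\lambda=\alpha pN\le m$ be the expected number of light samples. If $\alpha\le1/J$, then $\Pr(E)\le m/J$ and we are done. Assume from now on that $\alpha>1/J$.

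**Step 1: typical samples.** Call a vernier sample *interior* if, before noise is added, it lies in
$$I=\bigcup_{|a|\le J-L}\big[aD+2/J,\ aD+1-2/J\big).$$
Let $\bar c=\min(L,\lceil10L/\lambda\rceil)$. Call a sample *usable* if it is light and interior, and its cluster satisfies $a\bmod L\in\{0,\dots,\bar c-1\}$. Give sample $i$ the weight
$$\omega_i=\begin{cases}1&\text{if it is a background sample},\\ 1/2&\text{if it is heavy and interior},\\ e^{-5\bar c}&\text{if it is light and interior},\\0&\text{otherwise.}\end{cases}$$
Outside an event of probability $0.05$, $E$ implies all four of the following statements.

(a) *Every sample is background or interior.* Since $v$ gives mass at most $2L/J$ to the complement of $I$, this fails with probability at most $m/J+2mL/J\le0.01$.

(b) *No $y_i$ is within $D/3$ of a point $aD$ with $a$ marked.* Given the noise added to a vernier sample, each marked cluster excludes at most one value of that sample's cluster index. Vernier samples thus contribute probability at most $m(2J/L+1)/(2J+1)\le2m/L=0.01$. Background samples contribute at most $NJD/B\le0.01$. Decoy samples are excluded by (a).

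(c) *Some sample is usable.* If $\bar c=L$, this follows from $E$ and (a). Otherwise, each sample is usable with probability at least $\alpha p\bar c/(2L)$, so (c) fails with probability at most $e^{-5}\le0.01$.

(d) *$\prod_i\omega_i\ge e^{-5100L}$.* Under (a), $-\ln\prod_i\omega_i$ is at most the number of heavy samples plus $5\bar c$ times the number of light ones. The latter quantity has expectation at most $m+5\bar c\lambda\le51L$. By Markov's inequality, it exceeds $5100L$ with probability at most $0.01$.

Write $K=K_{\rm light}+K_{\rm heavy}$ for the sub-probability measures corresponding to $|S|\le s$ and $|S|>s$. Put $v^\circ=v\mathbb 1_I$ and
$$g_1=\beta\,b*K+\frac p2\,v^\circ*K_{\rm heavy}+pe^{-5\bar c}\,v^\circ*K_{\rm light}.$$
This function is positive, and by the choice of weights,
$$\mathbb E\left[\omega_i\frac{F(y_i)}{g_1(y_i)}\right]=\int F\qquad\text{for every measurable }F\ge0.\tag{3}$$
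Assume (a)–(d), fix a usable sample $j$, and let $\Pi=\prod_{i\ne j}g_1(y_i)$. We compare all likelihoods with $\Pi$.

**Step 2: a shift with large likelihood.** Let $a_j$ be the cluster of sample $j$, and let $c_j=a_j\bmod L$. Then $y_j-c_jD$ lies in a marked cluster. Choose a multiple $u$ of $1/q$, with $|u|\le1/J$, such that $y_j-c_jD-u$ is within $1/q\le s$ of the center of a spike. Put $\theta'=c_jD+u$. Since $K([-s,s])\ge\alpha>1/J$,
$$g(y_j-\theta')\ge\frac pJ\cdot\frac1{J^2}\cdot\frac{\alpha}{4s}\ge\frac{p}{4J^4s}.$$

We claim that $g(y-\theta')\ge e^{-|\theta'|/B}g_1(y)$ for all $y$, and check the three terms of $g_1$ separately. The background term follows from $b(x-\theta')\ge e^{-|\theta'|/B}b(x)$. For the light term, periodicity and (2) give $v(x-\theta')\ge e^{-5\bar c}v^\circ(x)$.

Convolution with $K_{\rm heavy}$ is a mixture of averages over intervals longer than $s$. For the heavy term, it therefore suffices to show that
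$$\int_Tv(x-\theta')\,\mathrm dx\ge\frac12\int_Tv^\circ(x)\,\mathrm dx$$
for every such interval $T$. Suppose $T$ meets $I$ in cluster $a$, and let $T_a=T\cap[aD+1/J,\ aD+1-1/J)$. This interval has length at least $s=J/q$. On it, $v(x)$ and $v(x-\theta')$ both have period $1/q$ and the same mean. Hence
$$\int_{T_a}v(x-\theta')\,\mathrm dx\ge\frac{J-1}{J+1}\int_{T_a}v(x)\,\mathrm dx .$$
Summing over these clusters proves the claim.

Since $N|\theta'|/B\le\ln2$, we conclude that
$$l_y(\theta')\ge\frac{p\,\Pi}{8J^4s}.\tag{4}$$

**Step 3: shifts near the truth.** We bound the likelihood on a whole translate of the comb at once, so that the bound does not depend on $q$.

Let $v^+(x)=\sup_{u\in\Gamma}v(x+u)$. The density $v$ is a mixture of uniform densities on translates of $\Gamma$, and $|\Gamma-\Gamma|\le4|\Gamma|$. Hence $\int v^+\le4$. Define
$$G(y)=e^{1/B}\beta\,(b*K)(y)+p\,(v^+*K)(y)+\frac pJ\operatorname*{avg}_{a\text{ marked}}K\big([y-aD-3,\ y-aD+3]\big).$$
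Then $\int G\le1+5p$, and the integral of $G$ over any interval of length $D$ is at most $5p$.

For $|\theta|\le D/4$ and $t\in\theta+\Gamma$, we claim that $g(y_i-\theta)\le G(y_i-t)$. The background and vernier terms are immediate. For the decoy term, fix a marked $a$ and put $w=y_i-t-aD$. By (b), $|w|\ge D/12-1>3$. Away from 0, the kernel has a density $\kappa$ that is monotone on each half-line. The average of the spikes of cluster $a$, convolved with $K$ and evaluated at $y_i-\theta$, is therefore at most
$$\sup_{[w-2,\,w+2]}\kappa\ \le\ K([w-3,w+3]).$$
This proves the claim. Since $|\Gamma|=1/(2J)$, averaging over $t$ gives
$$\sup_{|\theta|\le D/4}l_y(\theta)\le2J\int_{-D/2}^{D/2}\prod_iG(y_i-t)\,\mathrm dt.\tag{5}$$

Now consider, without any conditioning, the random variable
$$X=\sum_{h=1}^N\mathbb 1[\text{sample }h\text{ is light}]\int_{-D/2}^{D/2}G(y_h-t)\prod_{i\ne h}\frac{\omega_i\,G(y_i-t)}{g_1(y_i)}\,\mathrm dt .$$
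By independence and (3), $\mathbb EX\le\lambda\cdot5p\,(1+5p)^N\le5pm\,e^{5m}$. So $X\le500pm\,e^{5m}$, except with probability $0.01$. Keeping only the term $h=j$, and using (5) and (d), we obtain
$$\sup_{|\theta|\le D/4}l_y(\theta)\le2J\,X\,e^{5100L}\,\Pi\le1000\,Jpm\,e^{5200L}\,\Pi .$$
By (1) and (4), this is less than $l_y(\theta')/2$. The excluded events have total probability at most $0.06$. $\square$

*Proof of Theorem 1.1.* Take $M=\Theta(\log k)$ small enough that $f$ has at most $k$ components, and take $D\ge\max(100,4A)$. Fix any unimodal $K$ and any $N\le Mn$. By Lemmas 3.2 and 3.3, the success probabilities at $\mu=0$ and $\mu=D$ sum to at most $1.21$. At one of these shifts, the error thus exceeds $D/4$ with probability more than $1/3$. By Lemma 3.1, $D/4\ge A\,\epsilon_n^*(f)$. $\square$

## 4 Upper bound for Gaussian smoothing

We show that the normalized likelihood has exponentially little mass far from $\mu$, but at least inverse-polynomial mass near its maximizer. The first half is a standard consequence of equivariance, proved in Appendix A.

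**Fact 4.1.** *Suppose some $n$-sample estimator for the location family of $g$ has error at most $\epsilon$ with probability at least $4/5$, for every shift. Draw $N\ge n$ samples $y$ from $g$, and let $\pi_y$ be the distribution with density proportional to $l_y(\theta)=\prod_ig(y_i-\theta)$. Then*
$$\mathbb E\,\pi_y(|\theta|>2\epsilon)\le2\,(4/5)^{\lfloor N/n\rfloor}.$$
*If $g$ is bounded with compact support, the same holds when $\pi_y$ is normalized over a lattice $\frac1Q\mathbb Z$.*

We next choose the radius. It must preserve the information in $n$ samples. It must also make the smoothed density comparable to $1/r$, up to polynomial factors, at some of the samples.

**Lemma 4.2.** *For every mixture $f$ of $k$ log-concave densities and every $n$, there is an $r>0$ such that $g=f*\mathcal N(0,r^2)$ satisfies*
$$\mathrm{TV}(f,g)=\frac1{10n}\qquad\text{and}\qquad\Pr_{Y\sim g}\Big(g(Y)\ge\frac1{480\,nkr}\Big)\ge\frac1{40n}.$$

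*Proof.* The distance $\mathrm{TV}(f,g)$ is continuous in $r$, with limit 0 as $r\to0$ and limit 1 as $r\to\infty$. Choose $r$ to make it $1/(10n)$.

Write $f=\sum_jw_jf_j$ and $H_j=\sup f_j$. By unimodality, shifting $f_j$ by $t$ changes it by at most $H_j|t|$ in total variation. Hence
$$\frac1{10n}\le\sum_jw_j\min(1,rH_j).$$
Call component $j$ *sharp* if its term is at least $1/(20nk)$. The sharp components then have total weight at least $1/(20n)$.

A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ [LV07, Lemma 5.5]. So $g_j=f_j*\mathcal N(0,r^2)$ has variance at most $2\rho_j^2$, where $\rho_j=\max(r,1/H_j)$. By Chebyshev's inequality, some interval of length $6\rho_j$ has $g_j$-mass at least $3/4$. Within it, the points where $g_j<1/(24\rho_j)$ have mass at most $1/4$. Thus, for sharp $j$, a draw $Y\sim g_j$ satisfies
$$g(Y)\ge\frac{w_j}{24\rho_j}=\frac{w_j\min(1,rH_j)}{24r}\ge\frac1{480\,nkr}$$
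with probability at least $1/2$. $\square$

*Proof of Theorem 1.2.* Take $r$ and $g$ from Lemma 4.2. We bound the distance from $\mu$ to every maximizer, so we may assume $\mu=0$. Since $\mathrm{TV}(f,g)=1/(10n)$, the hypothesis of Fact 4.1 holds for $g$.

That hypothesis implies that $n$ samples from $g$ and from $g^{(3\epsilon)}$ are at total variation distance at least $3/5$. By data processing and Pinsker's inequality, this distance is at most $3\epsilon\sqrt n/(2r)$. Hence $r/\sqrt N\le\epsilon$ once $N\ge7n$.

First, the peak of $\pi_y$ is high. For each $j$, integrating over the other samples gives
$$\mathbb E\,\frac{g(y_j)}{\pi_y(0)}=\mathbb E\int g(y_j-\theta)\prod_{i\ne j}\frac{g(y_i-\theta)}{g(y_i)}\,\mathrm d\theta=1 .$$
So $\pi_y(0)\ge\frac{\delta}{3N}\max_jg(y_j)$, except with probability $\delta/3$. By Lemma 4.2,
$$\pi_y(\hat\mu)\ge\pi_y(0)\ge\frac{\delta}{1440\,nkNr},$$
except with probability $\delta/3+e^{-N/(40n)}\le2\delta/3$.

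Second, the peak is wide. The function $\ln g(x)+x^2/(2r^2)$ is the logarithm of a Laplace transform, so it is convex. It follows that
$$l_y(\theta+u)+l_y(\theta-u)\ge2\,l_y(\theta)\,e^{-Nu^2/(2r^2)}.$$
Integrating over $0\le u\le r/\sqrt N$ gives
$$\pi_y([\hat\mu-\epsilon,\hat\mu+\epsilon])\ge\frac r{\sqrt N}\,\pi_y(\hat\mu)\ge\frac{\delta}{1440\,nkN^{3/2}}.$$
If $|\hat\mu|>3\epsilon$, all this mass lies in $\{|\theta|>2\epsilon\}$. By Fact 4.1 and Markov's inequality, that has probability at most
$$\frac{2880\,nkN^{3/2}}{\delta}\,(4/5)^{\lfloor N/n\rfloor}.$$
This is at most $\delta/3$ whenever $N\ge Cn\log(nk/\delta)$, for $C$ large enough. $\square$

## 5 The roughened MLE

The decoy in Section 3 wins because the likelihood there is tall, even though its integral is small. We now perturb the model so that a region's chance of containing the maximizer is controlled by its integral.

---
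**Algorithm 2** The roughened MLE

Input: density $f$, failure probability $\delta$, samples $x_1,\dots,x_N$

1. Choose a histogram density $h$, with finitely many bins on a regular grid, such that $\mathrm{TV}(f,h)\le\delta/(10N)$. Choose coordinates in which the bins have the form $[j,j+1)$, $j\in\mathbb Z$.
2. Let $Q=\lceil(200N^{20}/\delta)^2\rceil$ and $y_i=\lfloor Qx_i\rfloor$.
3. Let $\tilde h(j)=h(j/Q)\,e^{\xi_j}$, where the $\xi_j$ are independent gamma variables with shape $1/N$ and scale 1.
4. Return $t/Q$, where $t\in\mathbb Z$ maximizes $\prod_i\tilde h(y_i-t)$.
---

When the $y_i$ are distinct, the total perturbation $G_t=\sum_i\xi_{y_i-t}$ at each shift is a standard exponential variable. The next lemma, proved in Appendix B, controls the dependence between shifts.

**Lemma 5.1.** *Let $N\ge2$ and $\Lambda>0$. Fix integers $y_1,\dots,y_N$ whose differences $y_i-y_j$, over ordered pairs $i\ne j$, are all distinct. Let $\pi$ be a finitely supported distribution on $\mathbb Z$ with $\Lambda\max_t\pi(t)\le N^{-20}$. Then, for every $F\subseteq\mathbb Z$,*
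$$\Pr_\xi\big(\text{some maximizer of }\pi(t)e^{G_t}\text{ lies in }F\big)\le\Lambda\pi(F)+30/\Lambda .$$

*Proof of Theorem 1.3.* The hypothesis of Fact 4.1 holds for $h$. Shifting $h$ by $u$ changes it by at most $|u|$ in total variation. The two-point argument from Section 4 then gives $3n\epsilon\ge3/5$, so $\epsilon\ge1/Q$.

At a cost of $\delta/10+N/Q$ in probability and $1/Q$ in error, we may assume that the samples come from $h^{(\mu)}$ with $\mu\in\frac1Q\mathbb Z$. By translation, take $\mu=0$. It remains to show that every maximizer satisfies $|t/Q|\le2\epsilon$.

Let $\pi(t)\propto\prod_ih(x_i-t/Q)$. Step 4 maximizes $\pi(t)e^{G_t}$. We check the hypotheses of Lemma 5.1 with $\Lambda=90/\delta$.

Each $y_i$ takes any given value with probability at most $1/Q$. So the differences are distinct, except with probability $N^4/Q$.

The fractional parts of the $x_i$ are independent and uniform. Except with probability $N^2/\sqrt Q$, consecutive points of $\{x_1,\dots,x_N\}+\mathbb Z$ are at least $1/\sqrt Q$ apart. The likelihood is constant on the half-open intervals between these points, and each such interval contains at least $\sqrt Q/2$ lattice points. Hence $\max\pi\le2/\sqrt Q$, and $\Lambda\max\pi\le N^{-20}$.

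The exceptional probabilities so far total at most $\delta/3$. Apply Lemma 5.1 with $F=\{t:|t/Q|>2\epsilon\}$, and then Fact 4.1. The remaining failure probability is at most $2\Lambda(4/5)^{\lfloor N/n\rfloor}+\delta/3$, which is at most $2\delta/3$ for $C$ large enough. $\square$

## A Missing details from Section 4

*Proof of Fact 4.1.* By [GLPV23, Theorem 1.2], the minimax failure probability at accuracy $\epsilon$ is attained by a shift-equivariant estimator. Apply that estimator to $\ell=\lfloor N/n\rfloor$ disjoint batches, and let $T$ be the lower median of the results. Then $T$ is equivariant, and $|T|>\epsilon$ requires at least half the batches to fail. The Chernoff bound gives
$$\Pr(|T|>\epsilon)\le\big(4\cdot\tfrac15\cdot\tfrac45\big)^{\ell/2}=(4/5)^\ell .$$

Let $\nu$ be Lebesgue measure or counting measure on the lattice, and let $\|l_y\|=\int l_y\,\mathrm d\nu$. This is almost surely positive and finite. In the first case it is the joint density of the differences $y_i-y_1$, and in the second it is a finite sum that includes $l_y(0)$. For any measurable $F\ge0$,
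$$\mathbb E\int F(y-\theta\mathbf 1)\,\pi_y(\mathrm d\theta)=\iint F(y-\theta\mathbf 1)\,\frac{l_y(0)\,l_y(\theta)}{\|l_y\|}\,\nu(\mathrm d\theta)\,\mathrm dy .$$
Substitute $y'=y-\theta\mathbf 1$. Then $l_y(\theta)=l_{y'}(0)$, $l_y(0)=l_{y'}(-\theta)$ and $\|l_y\|=\|l_{y'}\|$, so the right side equals $\mathbb EF(y)$.

Finally, $|\theta|>2\epsilon$ implies that $|T(y)|>\epsilon$ or $|T(y-\theta\mathbf 1)|>\epsilon$. Taking $F=\mathbb 1[|T|>\epsilon]$ proves the claim. $\square$

## B Missing details from Section 5

*Proof of Lemma 5.1.* For $t$ in the support of $\pi$, let $\tau_t=\ln\frac1{\Lambda\pi(t)}\ge20\ln N$. The $y_i$ are distinct, so $G_t$ is standard exponential and $\Pr(G_t\ge\tau_t)=\Lambda\pi(t)$.

Let $A_t$ be the event that $G_t\ge\tau_t$ and no summand of $G_t$ exceeds $0.9\,G_t$. The proportions $R_i=\xi_{y_i-t}/G_t$ are Dirichlet$(1/N,\dots,1/N)$ and independent of $G_t$. They satisfy $\mathbb E\sum_iR_i^2=(1+1/N)/2\le3/4$. By Markov's inequality,
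$$\Pr\big(\max_iR_i\le0.9\big)\ge1-\frac{0.75}{0.81}>\frac1{15}.$$
Thus $X=\sum_t\mathbb 1[A_t]$ has $\mathbb EX\ge\Lambda/15$.

Because the differences are distinct, two sums $G_t$ and $G_{t'}$ share at most one summand, and each $G_t$ shares a summand with fewer than $N^2$ others. Suppose $G_t$ and $G_{t'}$ share one. Then $A_{t'}$ requires the unshared summands of $G_{t'}$ to total at least $0.1\,\tau_{t'}\ge2\ln N$. That event is independent of $A_t$ and has probability at most $N^{-2}$. Hence $\Pr(A_t\cap A_{t'})\le N^{-2}\Pr(A_t)$.

All other pairs are independent, so $\operatorname{Var}X\le2\,\mathbb EX$. Chebyshev's inequality gives $\Pr(X=0)\le30/\Lambda$.

If $X>0$, the maximum of $\pi(t)e^{G_t}$ is at least $1/\Lambda$, so every maximizer $t$ has $G_t\ge\tau_t$. By a union bound, the probability that some $t\in F$ has this property is at most $\Lambda\pi(F)$. $\square$
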